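# A Half-Moment Criterion for the Law of Large Numbers in Autoregressions Switched by a Stochastic Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duffy and Jiao (2026) prove a law of large numbers (LLN) for autoregressions that switch with the sign of an integrated variable, generated by a cointegrated censored and kinked SVAR. They require the autoregressive matrices to have joint spectral radius below one. We keep their conditions on the SVAR, but ask only that each regime of the autoregression be stable. Suppose that initial values are fixed, the coefficients are functions of the switching variable, and the innovations are suitably nondegenerate and have all moments. Then the LLN holds for all locally Lipschitz functions of growth order $d$ if and only if the product of the autoregressive matrices tends to zero in $L^{d/2}$. This is half the order needed under stationary switching. Under the same conditions we obtain the exponent of the approximation error. We also show that, absent deterministic trends, the modified Breitung test is valid on both sides of the boundary when the process has a common mean across regimes and supplies additional equilibrium errors. Without the regularity conditions, the LLN extends to joint spectral radius equal to one. For every pair of stable matrices with a larger joint spectral radius, it fails under some Gaussian ARIMA switching variable.

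## 1 Introduction

The short-run dynamics of an economic series may depend on which side of a threshold a trending variable lies, as when a policy rate reaches its lower bound. Such a series is not stationary, and the share of time it spends in each regime stays random in large samples. Even the convergence of its sample moments therefore needs a new argument.

Duffy and Jiao (2026), henceforth DJ, supply one. They study

$$w_t=b_t+A_tw_{t-1}+B_tv_t, \tag{1.1}$$

where the coefficients switch with the sign of an integrated variable $y_t$, taken from the cointegrated censored and kinked SVAR (CKSVAR; Mavroeidis, 2021; Duffy, Mavroeidis and Wycherley, 2025). They approximate $w_t$ by one stationary linear process while $y_t$ is positive, and by another while it is negative. The resulting LLN underpins their modification of the Breitung (2002) test for the number of common trends.

Their LLN requires the possible values of $A_t$ to have joint spectral radius (JSR) below one. Yet its limit involves only the two regime matrices $A^+$ and $A^-$, and is well defined whenever each is stable. How much of the JSR condition is needed?

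We give an exact answer, under regularity conditions on the innovations and coefficients (REG below). Let $\kappa$ be the supremum of the orders $s$ for which long products of the $A_t$ tend to zero in $L^s$. The JSR condition forces $\kappa=\infty$. We prove that

$$\text{the LLN holds for all functions of growth order } d\iff d<2\kappa.$$

In particular, it fails at $d=2\kappa$. For sample second moments, the criterion is stability of the products in mean, rather than in mean square. The largest value of $\|w_t\|$ in a sample of size $n$ is $n^{1/(2\kappa)+o_p(1)}$, and these peaks limit the accuracy of the dual linear process approximation. In a scalar example where the JSR condition confines a coefficient to $(-1,1)$, the LLN for second moments holds exactly on $(-4,4)$.

Two further results complete the picture. Under DJ's own distributional assumptions and stable regimes, their bound on the JSR can be relaxed from $<1$ to $\le1$, and no further. Also, under REG and with no deterministic trends, their test survives the failure of the LLN when $w_t$ has a common mean across regimes and supplies additional equilibrium errors.

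The index $\kappa$ is familiar from random coefficient autoregressions. Kesten (1973) and Goldie (1991) treat i.i.d. coefficients. De Saporta (2005), Roitershtein (2007) and Collamore (2009) treat coefficients modulated by an ergodic Markov chain. Under their conditions the stationary solution has tail index $\kappa$, so averages of $\|w_t\|^d$ have a finite limit exactly when $d<\kappa$. Here there is no stationary solution. The factor of two arises because an integrated process visits the threshold only about $n^{1/2}$ times, a fact central to Park and Phillips (1999) and Karlsen and Tjøstheim (2001). Chen and Stengos (2026) use it in threshold regression, but exclude lagged dependent variables. Duffy, Mavroeidis and Wycherley (2026) relax the JSR condition for stationary CKSVARs. We know of no earlier necessary and sufficient condition for (1.1) under integrated switching.

Throughout, the CKSVAR that generates $y_t$ retains its own stability condition. The innovations of $w_t$ and $y_t$ may be correlated, but we do not allow instability in $w_t$ to feed back into $y_t$.

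Section 2 sets out the model, Section 3 states the results, and Section 4 solves an example. Section 5 concludes. Proofs appear in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\rho(\cdot)$ is the spectral radius. For a bounded set $\mathcal A$ of matrices, $\rho_{\rm JSR}(\mathcal A):=\lim_m\sup\|M_m\cdots M_1\|^{1/m}$, the supremum being over $M_i\in\mathcal A$. Using spectral radii and a limit superior gives the same number (Berger and Wang, 1992). We write $\mathbf 1^+(y):=\mathbf 1\{y\ge0\}$ and $\mathbf 1^-(y):=\mathbf 1\{y<0\}$. Weak convergence is denoted by $\rightsquigarrow$, and $D[0,1]$ carries the uniform topology. $C$ and $c$ are positive constants that may change between appearances.

## 2 Model: an autoregression switched by a CKSVAR

### 2.1 The switching variable

Let $z_t=(y_t,x_t^\top)^\top\in\mathbb R^p$ and $z_t^*:=(\max\{y_t,0\},\min\{y_t,0\},x_t^\top)^\top$. In error correction form, the CKSVAR is

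$$\Phi_0\Delta z_t^*=\nu+\alpha\xi_{t-1}+\sum_{i=1}^{k-1}\Gamma_i\Delta z^*_{t-i}+u_t,\qquad \xi_t:=\beta^{*\top}z_t^*\in\mathbb R^r. \tag{2.1}$$

It has $q:=p-r$ common trends, and its short-memory components are $\boldsymbol\xi_t:=(\xi_t,\Delta z_t^*,\dots,\Delta z^*_{t-k+2})$.

For a matrix $M$ with $p+1$ columns, obtain $M^+$ by deleting the second column and $M^-$ by deleting the first. Put $\Gamma^\pm:=(\Phi_0-\sum_i\Gamma_i)^\pm$, and let $\beta_x$ be the last $p-1$ rows of $\beta^*$. Let $\alpha_\perp$ be a basis for $\ker\alpha^\top$. When $\beta_x$ has rank $r$, the kernels of $(\beta^{*\top})^\pm$ have bases $\beta_\perp^\pm\in\mathbb R^{p\times q}$ that have first row $e_1^\top$ and differ only in their first column. Define

$$P^\pm:=\beta_\perp^\pm(\alpha_\perp^\top\Gamma^\pm\beta_\perp^\pm)^{-1}\alpha_\perp^\top,\qquad \vartheta^\top:=e_1^\top P^+.$$

All processes are adapted to a filtration $\{\mathcal F_t\}$. Calling a sequence i.i.d. includes the requirement that its date-$t$ term be independent of $\mathcal F_{t-1}$. The following collects DJ's conditions DGP, CVAR, CO(ii) and DET′.

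**Assumption CK.**

1. $\{u_t\}$ is i.i.d., with mean zero, positive definite variance and a moment of order greater than two.
2. $\det\Phi_0^+\det\Phi_0^->0$, with the equations normalised as in DJ.
3. $\alpha$ and $\beta_x$ have rank $r<p$. The linear VAR of each regime has $q$ unit roots, and all its other roots lie outside the unit circle. The two determinants $\det(\alpha_\perp^\top\Gamma^\pm\beta_\perp^\pm)$ are nonzero and have the same sign.
4. In the canonical form of the model, the two companion matrices for $\boldsymbol\xi_t$ have JSR below one (DJ's CO(ii).2).
5. The initial values of $\xi_t$ and $\Delta z_t$ have bounded moments of order greater than two. Also $n^{-1/2}z_0$ has a nonrandom probability limit satisfying the cointegrating relations.
6. $\vartheta^\top\nu=0$.

Under CK, the detrended process $z_t^d:=z_t-tP^+\nu$ satisfies $n^{-1/2}z^d_{\lfloor n\lambda\rfloor}\rightsquigarrow Z(\lambda)$. The limit is continuous, and is a function of the Brownian limit $U$ of $n^{-1/2}\sum_{t\le n\lambda}u_t$ (Duffy, Mavroeidis and Wycherley, 2025, Theorems 4.2 and 4.4). We write $Y$ for its first component.

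### 2.2 The switching autoregression

Call $t$ a *crossing* if $\chi_t:=\mathbf 1\{y_{t-1}y_t\le0\}$ equals one.

**Assumption SW.** The process $w_t\in\mathbb R^{d_w}$ follows (1.1) for $t\ge1$, where $\{v_t\}_{t\in\mathbb Z}$ is i.i.d. with mean zero.

1. The coefficients lie in bounded sets; that for $A_t$ is denoted $\mathcal A$.
2. $(A_t,B_t,b_t)=(A^\pm,B^\pm,b^\pm)$ whenever $\pm y_{t-1}>0$ and $\pm y_t>0$.
3. $\rho(A^\pm)<1$.

DJ's dual linear process approximation is

$$\tilde w_t:=w_t^+\mathbf 1^+(y_t)+w_t^-\mathbf 1^-(y_t),\qquad w_t^\pm:=\sum_{j\ge0}(A^\pm)^j(b^\pm+B^\pm v_{t-j}).$$

For $d\ge1$, let $\mathcal G_d$ be the class of functions of *growth order* $d$, meaning that

$$\|g(w)-g(w')\|\le C(1+\|w\|^{d-1}+\|w'\|^{d-1})\|w-w'\|.$$

We say that *the LLN holds for $g$* if, for both signs,

$$\frac1n\sum_{t=1}^{\lfloor n\lambda\rfloor}g(w_t)\otimes\begin{bmatrix}1\\ n^{-1/2}z_t^d\end{bmatrix}\mathbf 1^\pm(y_t)\rightsquigarrow \mathbb Eg(w_0^\pm)\otimes\int_0^\lambda\begin{bmatrix}1\\ Z(\mu)\end{bmatrix}\mathbf 1^\pm[Y(\mu)]\,d\mu \tag{2.2}$$

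on $D[0,1]$, jointly with the convergence to $U$.

DJ's Theorem 3.1 states that the LLN holds for every $g\in\mathcal G_d$ under CK and SW, provided that $\rho_{\rm JSR}(\mathcal A)<1$ and that $w_0$ and $v_0$ have a moment of order $m_0>d$. It applies in particular to the constant-coefficient processes $w_t^\pm$. Since $\max_{t\le n}\|z_t^d\|=O_p(n^{1/2})$, it follows under the same moment condition, whatever the JSR, that

$$\mathcal E_n(g):=\frac1n\sum_{t=1}^n\|g(w_t)-g(\tilde w_t)\|\overset p\to0\quad\Longrightarrow\quad\text{the LLN holds for }g. \tag{2.3}$$

For $t\ge j$, write $A_{t,j}:=A_t\cdots A_{j+1}$ and $\Psi_{t,j}:=\|A_{t,j}\|$, with $A_{j,j}=I$. Our exact criterion uses the following.

**Assumption REG.**

1. The initial values of $z_t$ and $w_t$ are nonrandom and do not depend on $n$. The coefficients $(A_t,B_t,b_t)$ are a fixed measurable function of $(y_{t-1},y_t)$.
2. $u_t$ has a positive continuous density, and $v_t=f(u_t)+\eta_t$, where $\{\eta_t\}$ is i.i.d., has a density, and is independent of $\{u_t\}$. Both $u_t$ and $v_t$ have all moments, and $\{\mathcal F_t\}$ is generated by $\{(u_t,\eta_t)\}$.
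3. For some $\ell\ge1$ and $c>0$, $\sum_{j=t-\ell+1}^tA_{t,j}B_jB_j^\top A_{t,j}^\top\ge cI$ for all $t\ge\ell$.

Condition 2 holds if $(u_t,v_t)$ is Gaussian with nonsingular variance. Condition 3 ensures that shocks reach every direction of $w_t$, and holds if $B_t=I$.

## 3 The range of the law of large numbers

### 3.1 Fundamental ideas

Define

$$\mathcal S:=\{s>0:\ \mathbb E\Psi_{t,k}^s\to0\text{ as }t\to\infty\}.$$

The first $k$ factors are omitted from the product to remove the influence of the initial signs.

**Proposition 3.1.** *Suppose CK, SW and REG hold. Then $\mathcal S=(0,\kappa)$ for some $\kappa\in(0,\infty]$ that does not depend on the initial values. For $s\in\mathcal S$, $\mathbb E\Psi^s_{t,k}$ decays geometrically.*

To see informally why $\kappa$ matters, note that $w_t-\tilde w_t$ decays between crossings. It can be amplified only when several crossings occur close together. Each visit of $y_t$ to the threshold thus offers a chance of a burst, whose height exceeds $x$ with probability about $x^{-\kappa}$. There are about $n^{1/2}$ visits, so the largest burst is about $n^{1/(2\kappa)}$. Its $d$th power is negligible against $n$ when $d<2\kappa$.

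The difficulty is to bound the burst probability from below with no loss in order, since any loss would leave $d=2\kappa$ undecided. Kesten-type tail theorems do not cover our setting: the modulating process is not positive recurrent, and the matrices may be singular or reducible. We prove a self-improvement property instead. If the burst probability is $o(x^{-s})$, then the products contract in $L^s$ at a bounded stopping time, which forces $s<\kappa$.

### 3.2 A necessary and sufficient condition

**Theorem 3.1.** *Suppose CK, SW and REG hold, and let $d\ge1$. The following are equivalent:*

1. *$\mathbb E\|A_t\cdots A_{k+1}\|^{d/2}\to0$, that is, $d<2\kappa$;*
2. *the LLN holds for every $g\in\mathcal G_d$;*
3. *the LLN holds for $g(w)=\|w\|^d$;*
4. *$\max_{t\le n}\|w_t\|=o_p(n^{1/d})$.*

For $d=2$, the last condition is the definition of an $I^*(0)$ process used by DJ. In this class, therefore, a process is $I^*(0)$ exactly when its sample second moments obey the LLN.

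The same index governs the accuracy of the approximation.

**Theorem 3.2.** *Suppose CK, SW and REG hold. Let $g\in\mathcal G_d$ and $\epsilon>0$.*

1. *If $\kappa<\infty$, then $\log\max_{t\le n}\|w_t\|/\log n\overset p\to1/(2\kappa)$.*
2. *If $d<\kappa$, then $\mathcal E_n(g)=O_p(n^{-1/2})$.*
3. *If $d\ge\kappa$, then $\mathcal E_n(g)=O_p(n^{d/(2\kappa)-1+\epsilon})$. Moreover, with probability tending to one,*
$$\sup_{\lambda\in[0,1]}\Big|\frac1n\sum_{t=1}^{\lfloor n\lambda\rfloor}(\|w_t\|^d-\|\tilde w_t\|^d)\Big|\ge n^{d/(2\kappa)-1-\epsilon}.$$

Section 4 shows that the rate in part 2 can be attained, even under DJ's assumptions.

### 3.3 Conditions on the matrices alone

The index $\kappa$ depends on the law of $\{y_t\}$. The next result locates the boundary when the LLN is required to hold for every switching variable.

**Theorem 3.3.**

1. *Suppose CK and SW hold, $\rho_{\rm JSR}(\mathcal A)\le1$, and $w_0$ and $v_0$ have a moment of order $m_0>d$. Then the LLN holds for every $g\in\mathcal G_d$.*
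2. *Suppose $\rho(A^\pm)<1<\rho_{\rm JSR}(\{A^+,A^-\})$. Let*
$$w_t=[A^+\mathbf 1^+(y_t)+A^-\mathbf 1^-(y_t)]w_{t-1}+v_t,\qquad w_0=0,$$
*with $v_t$ i.i.d. standard normal and independent of $\{y_t\}$. For every $s>0$ there is a Gaussian ARIMA process $\{y_t\}$ such that CK, SW and REG hold and $\kappa\le s$. For $s\le1/2$, the LLN then fails for $g(w)=\|w\|$.*

### 3.4 The modified Breitung test

Suppose that, besides $z_t$, we observe $x_t^\dagger=\Theta z_t^*+w_t$ for some matrix $\Theta$. The enlarged system has the same $q$ common trends, and $w_t$ supplies $d_w$ further equilibrium errors.

Let $\bar z_t$ be $(z_t^*,x_t^\dagger)$ less its sample mean. Let $\lambda_{n,1}\le\lambda_{n,2}\le\cdots$ be the generalised eigenvalues of $\sum_t\bar z_t\bar z_t^\top$ with respect to $\sum_t(\sum_{j\le t}\bar z_j)(\sum_{j\le t}\bar z_j)^\top$. DJ's statistic for the hypothesis of $q_0$ common trends, and its null limit, are

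$$\Lambda_{n,q_0}:=n^2\sum_{i=1}^{q_0+1}\lambda_{n,i},\qquad \Lambda_q:=\operatorname{tr}\Big[\int_0^1\mathbb W\mathbb W^\top\Big(\int_0^1\mathbb V\mathbb V^\top\Big)^{-1}\Big].$$

Here $\mathbb W$ is $(\max\{W_1,0\},\min\{W_1,0\},W_2,\dots,W_q)$ less its average over $[0,1]$, $W$ is a standard Brownian motion, and $\mathbb V(\lambda):=\int_0^\lambda\mathbb W$.

**Theorem 3.4.** *Suppose CK, SW and REG hold, $\nu$ lies in the span of $\alpha$, and $\mathbb Ew_0^+=\mathbb Ew_0^-$. Then, whatever the value of $\kappa$, $\Lambda_{n,q}\rightsquigarrow\Lambda_q$, and $\Lambda_{n,q_0}\overset p\to\infty$ for $q<q_0\le p+d_w$.*

When $\kappa<1$, the peaks of the equilibrium errors are of larger order than the trends themselves. The test is unaffected because it is self-normalised and the bursts occupy a vanishing fraction of the sample.

## 4 An example with an explicit boundary

Let $y_t=y_{t-1}+u_t$ with $y_0=0$, where $u_t$ has the Laplace density $\frac12e^{-|u|}$. Let

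$$w_t=[\phi(1-\chi_t)+\psi\chi_t]w_{t-1}+v_t,\qquad w_0=0,\quad|\phi|<1, \tag{4.1}$$

with $v_t$ i.i.d. standard normal and independent of $\{u_t\}$. Then CK, SW and REG hold with $p=k=1$. DJ's JSR condition is $|\psi|<1$.

**Proposition 4.1.** *In (4.1), $s\in\mathcal S$ if and only if $|\psi|^{s/2}<1+\sqrt{1-|\phi|^s}$. Hence the LLN holds for every $g\in\mathcal G_d$ if and only if*

$$|\psi|<\Big(1+\sqrt{1-|\phi|^{d/2}}\Big)^{4/d}. \tag{4.2}$$

| | $\phi=0$ | $\phi=0.5$ | $\phi=0.9$ |
|---|---|---|---|
| $d=1$ | 16 | 5.64 | 2.26 |
| $d=2$ | 4 | 2.91 | 1.73 |
| $d=4$ | 2 | 1.87 | 1.44 |

*Table 4.1: The right-hand side of (4.2).*

The proof shows that each crossing is immediately followed by another with probability $1/4$. Thus for $\phi=0$ and $\psi=3$ we have $\mathbb Ew_t^2\ge\mathbb E\Psi_{t,1}^2=(9/4)^{t-1}$, and yet $n^{-1}\sum_{t\le n}w_t^2\overset p\to1$. An argument that relies on uniformly bounded second moments of $w_t$ cannot reach this case.

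For the rate in Theorem 3.2(2), keep the same $y_t$ and take $w_t=\chi_t+v_t$ and $g(w)=w$. Here $A_t=0$, and $\sum_{t\le n}(w_t-\tilde w_t)$ is the number of crossings. By (B.3) below, the crossings form a renewal process whose gaps $T$ satisfy $1-\mathbb Ez^T\sim2\sqrt{1-z}$ as $z\uparrow1$. Their number, divided by $n^{1/2}$, therefore has a half-normal limit (Feller, 1949).

## 5 Conclusion

Under REG, stable regimes yield the LLN for functions of growth order $d$ exactly when the coefficient products are stable in $L^{d/2}$. If the LLN must hold for every switching variable, a JSR of one is the boundary. Under the conditions of Theorem 3.4, the modified Breitung test needs neither restriction. We have not treated feedback from the bursts into the switching variable, nor derived limit distributions for sample moments when $d\ge2\kappa$.

## References

Berger, M. A., and Y. Wang (1992): "Bounded semigroups of matrices," *Linear Algebra and its Applications*, 166, 21–27.

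Breitung, J. (2002): "Nonparametric tests for unit roots and cointegration," *Journal of Econometrics*, 108, 343–363.

Chen, C., and T. Stengos (2026): "Threshold regression with a nearly integrated threshold variable," arXiv:2610.39871.

Collamore, J. F. (2009): "Random recurrence equations and ruin in a Markov-dependent stochastic economic environment," *Annals of Applied Probability*, 19, 1404–1458.

Darling, D. A., and M. Kac (1957): "On occupation times for Markoff processes," *Transactions of the American Mathematical Society*, 84, 444–458.

de Saporta, B. (2005): "Tail of the stationary solution of the stochastic equation $Y_{n+1}=a_nY_n+b_n$ with Markovian coefficients," *Stochastic Processes and their Applications*, 115, 1954–1978.

Duffy, J. A., and X. Jiao (2026): "Inference on common trends in a cointegrated nonlinear SVAR," arXiv:2507.22869, version of April 2026.

Duffy, J. A., S. Mavroeidis, and S. Wycherley (2025): "Cointegration with occasionally binding constraints," arXiv:2211.09604.

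Duffy, J. A., S. Mavroeidis, and S. Wycherley (2026): "Stationarity with occasionally binding constraints," arXiv:2307.06190.

Feller, W. (1949): "Fluctuation theory of recurrent events," *Transactions of the American Mathematical Society*, 67, 98–119.

Goldie, C. M. (1991): "Implicit renewal theory and tails of solutions of random equations," *Annals of Applied Probability*, 1, 126–166.

Karlsen, H. A., and D. Tjøstheim (2001): "Nonparametric estimation in null recurrent time series," *Annals of Statistics*, 29, 372–416.

Kesten, H. (1973): "Random difference equations and renewal theory for products of random matrices," *Acta Mathematica*, 131, 207–248.

Mavroeidis, S. (2021): "Identification at the zero lower bound," *Econometrica*, 89, 2855–2885.

Meyn, S. P., and R. L. Tweedie (1994): "State-dependent criteria for convergence of Markov chains," *Annals of Applied Probability*, 4, 149–168.

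Park, J. Y., and P. C. B. Phillips (1999): "Asymptotics for nonlinear transformations of integrated time series," *Econometric Theory*, 15, 269–298.

Petrov, V. V. (1995): *Limit Theorems of Probability Theory*, Oxford University Press.

Roitershtein, A. (2007): "One-dimensional linear recursions with Markov-dependent coefficients," *Annals of Applied Probability*, 17, 572–608.

Rota, G.-C., and W. G. Strang (1960): "A note on the joint spectral radius," *Indagationes Mathematicae*, 22, 379–381.

Stone, C. (1965): "A local limit theorem for nonlattice multi-dimensional distribution functions," *Annals of Mathematical Statistics*, 36, 546–551.

## A Auxiliary lemmas

CK and SW are maintained throughout. The canonical form of (2.1), in which $\Phi_0z_t^*=z_t$, is obtained by invertible linear transformations of $z_t^*$ and $u_t$. These multiply the positive and negative parts of $y_t$ by positive constants (DJ, Section 2.2). They preserve our assumptions, and leave $w_t$, $\tilde w_t$ and $\Lambda_{n,q_0}$ unchanged. We therefore work in canonical form.

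The state $\zeta_t:=(z_t,\dots,z_{t-k+1})\in\mathbb R^{kp}$ is a Markov chain. Put $\bar u_t:=1+\|u_t\|$, and fix $J\ge2$ with $\|A_t\|\le J$.

**Lemma A.1.** *There are continuous functions $S$ and $V\ge1$ of the state, and $\gamma\in(0,1)$, such that $S_t:=S(\zeta_t)$ and $V_t:=V(\zeta_t)$ have the following properties.*

1. *$\Delta S_t=\vartheta^\top u_t$ with $\vartheta\ne0$, and $V_t\le\gamma V_{t-1}+C\bar u_t$.*
2. *If $\chi_t=1$, then $|S_{t-1}|\le C(V_{t-1}+\|u_t\|)$.*
3. *There is a subspace $\mathcal H$ such that translating $\zeta_0$ by an element of $\mathcal H$ translates every $\zeta_t$ by that element, and leaves $(y_t,S_t,V_t)$ unchanged. For each $R$, the projection of $\{|S|\le R,\ V\le R\}$ onto $\mathcal H^\perp$ is bounded.*

Enlarge $\gamma$ so that also $\|(A^\pm)^j\|\le C\gamma^j$. We shall repeatedly use the concentration inequality for a nondegenerate random walk (Petrov, 1995, Ch. 2):

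$$\sup_x\mathbb P\{|S_{t+m}-S_t-x|\le R\}\le C(1+R)m^{-1/2}. \tag{A.1}$$

**Lemma A.2.** *There are $C,c>0$, not depending on the initial state, such that for all $t,m\ge0$,*

$$\mathbb P\{\Psi_{t+m,t}>e^{-cm}\mid\mathcal F_t\}\le CV_te^{-cm}.$$

Define $D_t:=w_t-\tilde w_t$ and $H_t:=\sum_{j\ge0}\gamma^j(1+\|v_{t-j}\|)$. Then $\|\tilde w_t\|\le CH_t$, and for $g\in\mathcal G_d$,

$$\|g(w_t)-g(\tilde w_t)\|\le C(H_t^{d-1}\|D_t\|+\|D_t\|^d). \tag{A.2}$$

**Lemma A.3.** *We have*

$$\|D_t\|\le\Psi_{t,0}\|D_0\|+C\sum_{j=1}^t\Psi_{t,j}\chi_jH_j. \tag{A.3}$$

*Suppose that $\mathbb E[\Psi^s_{t+m,t}\mid\mathcal F_t]\le C\varrho^mV_t^a$ for all $t,m\ge0$, for some $s,a>0$ and $\varrho<1$. Then*

$$\sum_{t=1}^n\mathbb E\|D_t\|^s\le C\,\mathbb E[\|D_0\|^sV_0^a]+C\sum_{j=1}^n\mathbb E[\chi_jH_j^sV_j^a]. \tag{A.4}$$

The remaining lemmas also assume REG.

**Lemma A.4.** *For every $a\ge0$ and $t\ge1$,* $\ \mathbb E[(H_t+V_t)^a(\chi_t+\mathbf 1\{|S_t|\le1\})]\le C_at^{-1/2}$.

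Write $\Psi_m:=\Psi_{m,0}$. Let $\mathbb E_\zeta$ refer to the chain started at $\zeta$, and $\mathbb E_K$ to the chain started uniformly on a ball $K\subset\mathbb R^{kp}$. The density of $\zeta_k$ given $\zeta_0$ is a product of $k$ innovation densities, so it is positive and jointly continuous.

For any $\gamma_1\in(\gamma,1)$, Lemma A.1(1) gives $V_t\le\max\{\gamma_1V_{t-1},C\bar u_t\}$. Given $s>0$, we may thus fix $a=a(s)\ge2$ so large that

$$V_t^a\le\tfrac14J^{-2s}V_{t-1}^a+C\bar u_t^a. \tag{A.5}$$

Iteration gives

$$V_m^a\le J^{-2sm}V_0^a+C\sum_{j=0}^{m-1}J^{-2s(m-j)}\bar u_{j+1}^a. \tag{A.6}$$

The next lemma is a multiplicative version of the state-dependent drift criteria of Meyn and Tweedie (1994).

**Lemma A.5.** *For $s>0$ and $a=a(s)$, the following are equivalent:*

1. *$s\in\mathcal S$;*
2. *for every ball $K$, $\inf_\tau\mathbb E_K[\Psi_\tau^sV_\tau^a]=0$, the infimum being over bounded stopping times of the chain;*
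3. *for some $\varrho<1$, $\mathbb E_\zeta[\Psi_m^sV_m^a]\le C\varrho^mV(\zeta)^a$ for all $\zeta$ and $m$.*

Lemmas A.3–A.5 together give

$$\sum_{t=1}^n\mathbb E\|D_t\|^s\le Cn^{1/2}\qquad(s\in\mathcal S). \tag{A.7}$$

Since $\sum_t\|D_t\|^d\le(\sum_t\|D_t\|^s)^{d/s}$ when $d\ge s$, it follows that

$$\sum_{t=1}^n\|D_t\|^d=O_p(n^{d/(2s)})\qquad(s\in\mathcal S,\ d\ge s). \tag{A.8}$$

For a ball $K$, $\theta\in(0,1)$ and $x\ge1$, define

$$\tau_x:=\inf\{m:\Psi_m>x\},\qquad\sigma:=\inf\{m:\Psi_m<\theta\},\qquad\pi(x):=\mathbb P_K\{\tau_x<\sigma\}.$$

**Lemma A.6.** *If $s>0$ and $s\notin\mathcal S$, then $K$ and $\theta$ can be chosen so that $\limsup_{x\to\infty}x^s\pi(x)>0$, and $x^{s'}\pi(x)\to\infty$ for every $s'>s$.*

**Lemma A.7.** *For every $K$, $\theta$ and $\epsilon>0$, there is a $c>0$ such that for all sufficiently large $n$ and all $x\ge1$,*

$$\mathbb P\Big\{\max_{t\le n}\|w_t\|\le cx\Big\}\le\epsilon+\exp\{-cn^{1/2}\pi(x)\}.$$

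## B Proofs of main results

### B.1 Proof of Proposition 3.1

By Lemma A.2, $\mathbb E\Psi_{k+m,k}^s\le e^{-csm}+CJ^{sm}e^{-cm}$, so $\mathcal S$ contains all small $s$. By Jensen's inequality it is an interval.

If $s\in\mathcal S$, Lemma A.5(3) gives $\mathbb E\Psi_{k+m,k}^s\le C\varrho^m$. Hence $\mathbb E\Psi_{k+m,k}^{s+\epsilon}\le C(J^\epsilon\varrho)^m\to0$ for small $\epsilon$, and $\mathcal S$ is open. Finally, the condition in Lemma A.5(3) does not involve the initial values. ∎

### B.2 Proof of Theorem 3.1

**(1) ⇒ (2).** As $\mathcal S$ is open, it contains some $s\in(d/2,d]$. By (A.8), $\sum_{t\le n}\|D_t\|^d=o_p(n)$. Also $\sum_{t\le n}H_t^d=O_p(n)$. Thus (A.2) and Hölder's inequality give $\mathcal E_n(g)\overset p\to0$, and (2.3) applies.

**(2) ⇒ (3).** The function $\|w\|^d$ belongs to $\mathcal G_d$.

**(3) ⇒ (4).** The limits in (2.2) are continuous, so the largest jump of the left-hand side tends to zero in probability. Taking the first component for both signs gives $n^{-1}\max_{t\le n}\|w_t\|^d\overset p\to0$.

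**(4) ⇒ (1).** Suppose $d/2\notin\mathcal S$. By Lemma A.6 there are $x_i\to\infty$ and $c'>0$ with $\pi(x_i)\ge c'x_i^{-d/2}$. Apply Lemma A.7 with $\epsilon=1/4$ and $n_i:=\lceil Lx_i^d\rceil$, where $L$ is so large that $\exp(-cc'L^{1/2})\le1/4$. For large $i$,

$$\mathbb P\Big\{\max_{t\le n_i}\|w_t\|>cx_i\Big\}\ge\tfrac12.$$

Since $x_i/n_i^{1/d}\to L^{-1/d}>0$, (4) fails. ∎

### B.3 Proof of Theorem 3.2

The process $H_t$ is stationary with all moments, so $\max_{t\le n}H_t=O_p(n^\epsilon)$ for every $\epsilon>0$.

**(1).** For every $s<\kappa$, (A.7) gives $\max_{t\le n}\|D_t\|=O_p(n^{1/(2s)})$. This proves the upper bound. For the lower bound, note that $\kappa\notin\mathcal S$. Take $s'>\kappa$ and $x=n^{1/(2s')}$. Lemma A.6 gives $n^{1/2}\pi(x)\to\infty$. Now apply Lemma A.7 with arbitrary $\epsilon$, and let $s'\downarrow\kappa$.

**(2).** The second term in (A.2) is handled by (A.7) with $s=d$. For the first, note that $\mathbb E[H_t^d\mid\mathcal F_j]\le CH_j^d$ for $j\le t$. Lemma A.5(3) and Hölder's inequality then give

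$$\mathbb E[\Psi_{t,j}H_t^{d-1}\mid\mathcal F_j]\le C\varrho^{(t-j)/d}V_j^aH_j^{d-1}.$$

By (A.3) and Lemma A.4,

$$\sum_{t\le n}\mathbb E[H_t^{d-1}\|D_t\|]\le C+C\sum_{j\le n}\mathbb E[\chi_jH_j^dV_j^a]\le Cn^{1/2}.$$

**(3).** Let $s<\kappa\le d$. By (A.8), both $\sum_t\|D_t\|^d$ and $\sum_t\|D_t\|$ are $O_p(n^{d/(2s)})$; for the latter, use $\min\{s,1\}\in\mathcal S$. The upper bound follows from (A.2) on taking $s$ close to $\kappa$.

By part 1, the largest of the summands $\|w_t\|^d-\|\tilde w_t\|^d$ is $n^{d/(2\kappa)+o_p(1)}$. The largest absolute partial sum is at least half of this, which proves the lower bound. ∎

### B.4 Proof of Theorem 3.3

**(1).** Choose $a\in(0,1)$ with $d/m_0+a/2<1$. Because the JSR is at most one, $\Psi_{t+m,t}\le C_\epsilon e^{\epsilon m}$ for every $\epsilon>0$. Lemma A.2 and the inequality $\min\{1,x\}\le x^a$ give

$$\mathbb E[\Psi_{t+m,t}^d\mid\mathcal F_t]\le e^{-cdm}+C_\epsilon^de^{\epsilon dm}(CV_te^{-cm})^a.$$

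Taking $\epsilon<ca/d$, we obtain (A.4) with $s=d$.

By CK.5 and Lemma A.1(1), $V_t$ has uniformly bounded second moments. Lemma A.1(2) and (A.1) therefore give $\mathbb P\{\chi_j=1\}\le CRj^{-1/2}+C/R$ for all $R\ge1$. Hence $\mathbb P\{\chi_j=1\}\le Cj^{-1/4}$. By Hölder's inequality and the choice of $a$, the right-hand side of (A.4) is $o(n)$. We conclude as in the first step of Section B.2.

**(2).** By the spectral radius form of the JSR, there are $k\ge2$ and signs $\iota_1,\dots,\iota_k$ such that $\rho_*:=\rho(A^{\iota_k}\cdots A^{\iota_1})>1$. Consider

$$\Delta y_t=-\sum_{i=1}^{k-1}\varphi^i\Delta y_{t-i}+u_t,\qquad u_t\sim N(0,1), \tag{B.1}$$

with zero initial values.

For $\varphi\in(0,1)$, this satisfies CK with $p=1$ and $r=0$. Its non-unit roots have modulus $1/\varphi$, and only CK.4 needs comment. The two companion matrices act on $k-1$ pairs $\Delta z^*$. Both update the sums of these pairs by the stable companion matrix of (B.1). They differ only in which entry of the new pair receives its sum, the other entry being zero. Hence all their long products decay at a common geometric rate. SW and REG are immediate.

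For $m\ge1$, let $\mathcal I$ be the set of states $\zeta_0$ with $\iota_iy_{i-k}\in[m^{1/2},2m^{1/2}]$ for $i=1,\dots,k$. Let $E$ be the event that the signs of $y_1,\dots,y_{mk}$ repeat the pattern $(\iota_1,\dots,\iota_k)$ $m$ times, and that $\zeta_{mk}\in\mathcal I$.

At $\varphi=1$, (B.1) reads $y_t=y_{t-k}+u_t$, and so consists of $k$ independent Gaussian random walks. Let $c_0>0$ be the least probability, over starting points in $[1,2]$, that a Brownian motion stays positive on $[0,1]$ and ends in $[1,2]$. Brownian scaling gives $\mathbb P_\zeta(E)\ge c_0^k$ for $\zeta\in\mathcal I$, whatever the value of $m$.

Fix $m$ with $\rho_*^{sm}c_0^k/2>1$. By Scheffé's lemma, $\mathbb P_\zeta(E)$ is continuous in $(\varphi,\zeta)$. As $\mathcal I$ is compact, there is a $\varphi<1$ for which $\mathbb P_\zeta(E)\ge c_0^k/2$ on $\mathcal I$. For this $\varphi$, the Markov property yields

$$\mathbb E\Psi^s_{k+jmk,k}\ge\mathbb P\{\zeta_k\in\mathcal I\}\,(\rho_*^{sm}c_0^k/2)^j\to\infty.$$

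Thus $\kappa\le s$. The last claim follows from Theorem 3.1 with $d=1$. ∎

### B.5 Proof of Theorem 3.4

We use two results from DJ.

(a) By their Lemmas A.3–A.5 and the proofs of these, there is a matrix $T$ such that $[T,\beta^*]$ is nonsingular and the demeaned process $n^{-1/2}T^\top z^*_{\lfloor n\lambda\rfloor}$ converges weakly to $\mathbb W$. The matrices $\int\mathbb W\mathbb W^\top$ and $\int\mathbb V\mathbb V^\top$ are a.s. positive definite. Moreover, $\boldsymbol\xi_t$ satisfies the hypotheses of their Theorem 3.1, and the two stationary approximations $\xi_t^\pm$ to $\xi_t$ have a common mean $\mu_\xi$ and positive definite variances.

(b) Suppose an array has partial sums that, divided by $n$, converge weakly to $(\mathbb V,0)$. Suppose its sample second moment matrix converges jointly to $\operatorname{diag}(\int\mathbb W\mathbb W^\top,I)$. By their Proposition 3.1, the statistics computed from this array have the limits claimed in the theorem.

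The statistics are invariant to nonsingular linear transformations of the data, including data-dependent ones. It therefore suffices to find a transformation to which (b) applies.

Put $\mu_w:=\mathbb Ew_0^\pm$, and define

$$\omega_t:=(\xi_t-\mu_\xi,\ w_t-\mu_w),\qquad\tilde\omega_t:=(\xi_t-\mu_\xi,\ \tilde w_t-\mu_w).$$

The stacked processes $(\boldsymbol\xi_t,w_t^\pm)$ have block diagonal autoregressive matrices with JSR below one. Applying DJ's Theorem 3.1 to them gives

$$\max_{m\le n}\Big\|\frac1n\sum_{t\le m}\tilde\omega_t\Big\|\overset p\to0,\qquad n^{-3/2}\sum_{t\le n}\tilde\omega_tz_t^{*\top}\overset p\to0. \tag{B.2}$$

It also shows that $n^{-1}\sum_t\tilde\omega_t\tilde\omega_t^\top$ converges weakly to a convex combination of the two matrices $\operatorname{var}(\xi_0^\pm,w_0^\pm)$. These are positive definite: $\xi_0^\pm$ is a function of $\{u_t\}$ with positive definite variance, and $w_0^\pm$ has positive definite variance given $\{u_t\}$, by REG.2 and REG.3.

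Let $\mathcal B:=\{t\le n:\|D_t\|>1\}$. Applying (A.7) with some $s\le1$ shows that $|\mathcal B|$ and $\sum_{t\notin\mathcal B}\|D_t\|$ are $O_p(n^{1/2})$. Also $\max_{t\le n}\|\tilde\omega_t\|=O_p(n^{1/8})$, since $\tilde\omega_t$ has bounded moments of every order. Hence, in the positive semidefinite order,

$$\Omega_n:=\frac1n\sum_t\omega_t\omega_t^\top\ge\frac1n\sum_{t\notin\mathcal B}\omega_t\omega_t^\top=\frac1n\sum_t\tilde\omega_t\tilde\omega_t^\top+o_p(1).$$

It follows that $G_n:=\Omega_n^{-1/2}=O_p(1)$. By construction $n^{-1}\sum_t\|G_n\omega_t\|^2=r+d_w$, so the Cauchy–Schwarz inequality gives

$$\frac1n\sum_t\|G_n(\omega_t-\tilde\omega_t)\|\le\frac1n\sum_{t\in\mathcal B}\|G_n\omega_t\|+o_p(1)\le\Big[\frac{(r+d_w)|\mathcal B|}{n}\Big]^{1/2}+o_p(1)\overset p\to0.$$

As $\max_{t\le n}\|z_t^*\|=O_p(n^{1/2})$, (B.2) also holds with $G_n\omega_t$ in place of $\tilde\omega_t$. In particular, the sample mean of $G_n\omega_t$ tends to zero and its sample variance tends to $I$.

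The demeaned array $(n^{-1/2}T^\top z_t^*,\ G_n\omega_t)$ therefore satisfies (b). With probability tending to one, it is a nonsingular linear transformation of $\bar z_t$. ∎

### B.6 Proof of Proposition 4.1

Let $T_0<T_1<\cdots$ be the crossings after date 1. By the lack of memory of the exponential distribution, $|y_{T_i}|$ is standard exponential and independent of $(T_0,\dots,T_i)$. The gaps between crossings are therefore i.i.d. Their law is that of the first time $T$ at which the walk, started at a standard exponential height, becomes negative.

Let $z\in(0,1)$ and $h:=\sqrt{1-z}$. Since $\mathbb Ee^{-hu_t}=1/z$, the process $z^te^{-hy_t}$ is a martingale. Up to time $T$ it is dominated by $e^{h|y_T|}$, which has mean $1/(1-h)$ and is independent of $T$. Optional stopping from the height $x$ gives $\mathbb E_xz^T=(1-h)e^{-hx}$. Averaging over $x$,

$$\mathbb Ez^T=\frac{1-h}{1+h},\qquad\mathbb Ez^{T-1}=\frac1{(1+\sqrt{1-z})^2}. \tag{B.3}$$

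The second formula extends to $z=0$ by continuity, and gives $\mathbb P\{T=1\}=1/4$.

Now set $z=|\phi|^s$. The case $\psi=0$ is immediate. Otherwise,

$$\mathbb E\Psi_{T_i,1}^s=\mathbb E\Psi_{T_0,1}^s\cdot(|\psi|^s\,\mathbb Ez^{T-1})^i,$$

and the first factor is finite and positive. The sum of $\Psi_{t,1}^s$ over $T_i\le t<T_{i+1}$ lies between $\Psi^s_{T_i,1}$ and $\Psi^s_{T_i,1}/(1-z)$. The sum over $t<T_0$ is at most $1/(1-z)$.

Thus $\sum_t\mathbb E\Psi_{t,1}^s$ is finite exactly when $|\psi|^s\mathbb Ez^{T-1}<1$. By Proposition 3.1, it is finite exactly when $s\in\mathcal S$. Now apply (B.3) and Theorem 3.1. ∎

## C Proofs of auxiliary lemmas

**Proof of Lemma A.1.** From any initial state, $\boldsymbol\xi_t$ obeys a recursion of the form (1.1) driven by $u_t$, with bounded coefficients. Under CK.4, its autoregressive matrices lie in a set with JSR below one (Duffy, Mavroeidis and Wycherley, 2025, Lemma B.2; see the proof of DJ's Lemma A.3). Such a set is uniformly contractive in some norm $|\cdot|$ (Rota and Strang, 1960). Hence $|\boldsymbol\xi_t|\le\gamma|\boldsymbol\xi_{t-1}|+C\bar u_t$. Define

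$$V_t:=1+C_0|\boldsymbol\xi_t|,\qquad S_t:=\vartheta^\top\Big(z_t-\sum_{i=1}^{k-1}\Gamma_iz^*_{t-i}\Big).$$

The vector $e_1^\top P^\pm$ is the first row of $(\alpha_\perp^\top\Gamma^\pm\beta_\perp^\pm)^{-1}$ multiplied by $\alpha_\perp^\top$, so $\vartheta\ne0$. Since $\vartheta^\top\alpha=0$ and $\vartheta^\top\nu=0$, part 1 follows from (2.1).

The matrices $\alpha_\perp^\top\Gamma^\pm\beta_\perp^\pm$ differ only in their first column. By Cramer's rule and CK.3, $e_1^\top P^\pm=h^\pm\vartheta^\top$ for some $h^\pm>0$.

Suppose $\pm y_t\ge0$. The matrix $I-P^\pm\Gamma^\pm$ annihilates $\beta_\perp^\pm$, so $(I-P^\pm\Gamma^\pm)z_t$ is a linear function of $\xi_t$. Also $S_t-\vartheta^\top\Gamma^\pm z_t$ is a linear function of the differences in $\boldsymbol\xi_t$. Therefore

$$|y_t-h^\pm S_t|\le C|\boldsymbol\xi_t|. \tag{C.1}$$

Choose $C_0$ so large that $|S_t|>V_t$ implies $y_tS_t>0$. If $|S_{t-1}|$ exceeds both $V_{t-1}$ and $V_t+|\vartheta^\top u_t|$, then $y_{t-1}y_t>0$. With part 1, this proves part 2.

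Let $\mathcal H$ consist of the states whose $k$ blocks all equal $(0,x)$, for some $x$ with $\beta_x^\top x=0$. Translation by such a state preserves (2.1), $y_t$ and $\boldsymbol\xi_t$. It changes $S$ by $e_1^\top P^+\Gamma^+(0,x)=e_1^\top(0,x)=0$, because $(0,x)$ lies in the span of $\beta_\perp^+$. Finally, bounds on $S_t$ and $V_t$ give bounds on $y_t$ by (C.1), hence on $\beta_x^\top x_t$, and also on the differences between the blocks. This proves part 3. ∎

**Proof of Lemma A.2.** Let $N$ count the crossings in $(t,t+m]$. They split $A_{t+m,t}$ into at most $N+1$ powers of $A^+$ or $A^-$, so

$$\Psi_{t+m,t}\le C^{N+1}J^N\gamma^{m-N}.$$

It therefore suffices to show, for each $\delta>0$, that $\mathbb P\{N>3\delta m\mid\mathcal F_t\}\le CV_te^{-cm}$. Bounded values of $m$ can be absorbed into the constant.

By Lemma A.1(2), $N\le N_1+N_2+N_3$. These count the dates $j\in(t,t+m]$ at which, respectively, $V_{j-1}>R$, $\|u_j\|>R$, and $|S_{j-1}|\le2CR$.

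Put $c_0:=(1-\gamma)/2$. For $R\ge1$, Lemma A.1(1) gives

$$\mathbb E[V_j+R\mid\mathcal F_{j-1}]\le(V_{j-1}+R)\exp\{C/R-c_0\mathbf 1(V_{j-1}>R)\}.$$

Iterating, $\mathbb E[e^{c_0N_1}\mid\mathcal F_t]\le2V_te^{Cm/R}$. Fix $R$ so large that $C/R<c_0\delta/2$ and $\mathbb P\{\|u_j\|>R\}<\delta/2$. Markov's inequality then gives the required bound for $\{N_1>\delta m\}$, and Hoeffding's inequality gives it for $\{N_2>\delta m\}$.

For $N_3$, divide the dates into blocks of length $M$. By (A.1), the expected contribution of a block, given the past, is at most $C_RM^{1/2}$. This is below $\delta M/4$ for large $M$. The Azuma–Hoeffding inequality, applied to the centred block contributions, gives an exponential bound for $\{N_3>\delta m\}$. ∎

**Proof of Lemma A.3.** We have

$$D_t-A_tD_{t-1}=b_t+A_t\tilde w_{t-1}+B_tv_t-\tilde w_t.$$

This vanishes if $\chi_t=0$, and always has norm at most $CH_t$. Iteration gives (A.3).

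Choose $L>1$ with $L^s\varrho<1$. For nonnegative numbers $x_m$,

$$\Big(\sum_{m\ge0}x_m\Big)^s\le C\sup_m(L^mx_m)^s\le C\sum_mL^{sm}x_m^s.$$

Apply this to (A.3) with $m=t-j$. Conditioning the $j$th term on $\mathcal F_j$ and summing over $t$ gives (A.4). ∎

**Proof of Lemma A.4.** Let $\bar H_t:=\sum_{j\ge0}\gamma^j(\bar u_{t-j}+\|v_{t-j}\|)$, which is stationary with all moments. As $V_0$ is fixed, $H_t+V_t\le C\bar H_t$. By Lemma A.1, each of the events $\chi_t=1$ and $|S_t|\le1$ implies $|S_t|\le C\bar H_t$. It thus suffices to bound $\mathbb E[\bar H_t^a;\,|S_t|\le C\bar H_t]$ for $t\ge2$.

Put $j:=\lfloor t/2\rfloor$ and write $\bar H_t=H'+\gamma^{t-j}\bar H_j$. Here $H'\ge1$ depends only on innovations after date $j$. The event $\gamma^{t-j}\bar H_j>1$ has exponentially small probability. By the Cauchy–Schwarz inequality, its contribution is also exponentially small.

Off that event, $\bar H_t\le2H'$. Condition on the innovations after date $j$ and apply (A.1) to $S_j-S_0$. This bounds the remaining contribution by $Cj^{-1/2}\mathbb E(H')^{a+1}$. ∎

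**Proof of Lemma A.5.** **(3) ⇒ (1)** follows by conditioning on $\zeta_k$.

**(1) ⇒ (2).** The density of $\zeta_k$ is bounded below on $K$, so $\mathbb E_K\Psi_m^s\le C\mathbb E\Psi_{k+m,k}^s\to0$. Use (A.6), the bound $\Psi_m\le J^{m-j}\Psi_j$, and the independence of $u_{j+1}$ from $\Psi_j$. They give

$$\mathbb E_K[\Psi_m^sV_m^a]\le CJ^{-sm}+C\sum_{j<m}J^{-s(m-j)}\mathbb E_K\Psi_j^s\to0.$$

**(2) ⇒ (3).** Put $N_{t,j}:=\Psi_{t,j}^sV_t^a/V_j^a$ and $N_t:=N_{t,0}$. Then $N_t\le N_{t,j}N_j$ and $N_{t,t-1}\le C\bar u_t^a$. We first construct a stopping time $\tau^*\in[1,M^*]$, for a constant $M^*$, such that

$$\sup_\zeta\mathbb E_\zeta N_{\tau^*}\le\tfrac12. \tag{C.2}$$

There are three cases, according to the initial state.

*Large $V$.* By (A.5), $\mathbb E_\zeta N_1\le\frac14+CV(\zeta)^{-a}$. So $\tau^*=1$ works when $V(\zeta)>R_1$, for a suitable $R_1$.

*Bounded $V$ and large $S$.* If $V(\zeta)\le R_1$, then $\sup_m\mathbb E_\zeta V_m^{2a}\le C$. In the absence of crossings, $\Psi_M\le C\gamma^M$. Hence

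$$\mathbb E_\zeta N_M\le C\gamma^{sM}+CJ^{sM}\,\mathbb P_\zeta\{\text{some }t\in[1,M]\text{ is a crossing}\}^{1/2}.$$

Fix $M$ so that the first term is at most $1/4$. By Lemma A.1, the probability tends to zero as $|S(\zeta)|\to\infty$, uniformly over $V(\zeta)\le R_1$. So $\tau^*=M$ works when $|S(\zeta)|>R_2$, for a suitable $R_2$.

*Bounded $V$ and $S$.* By Lemma A.1(3), after translating the path we may suppose that $\zeta$ lies in a fixed compact set. Choose a ball $K$ such that $\mathbb E_\zeta[N_k;\,\zeta_k\notin K]\le1/4$ on this set. If $\zeta_k\notin K$, stop at date $k$. Otherwise continue for a further bounded stopping time $\tau$. The density of $\zeta_k$ is uniformly bounded on $K$, so the second alternative contributes at most $C\mathbb E_K[\Psi_\tau^sV_\tau^a]$, with $C$ independent of $\tau$. By (2), $\tau$ can be chosen to make this at most $1/4$. This proves (C.2).

Apply the rule repeatedly, obtaining stopping times $0=\tau_0^*<\tau_1^*<\cdots$. By the strong Markov property, $\mathbb E_\zeta N_{\tau_i^*}\le2^{-i}$. If $\tau_i^*\le m<\tau_{i+1}^*$, then $i\ge m/M^*-1$. Therefore, with $C\ge1$,

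$$\mathbb E_\zeta N_m\le\sum_{i\ge m/M^*-1}\mathbb E_\zeta\Big[N_{\tau_i^*}\prod_{j=1}^{M^*}C\bar u^a_{\tau_i^*+j}\Big]\le C'2^{-m/M^*}.$$

This is (3). ∎

**Proof of Lemma A.6.** By Lemma A.5 there are a ball $K$ and an $\epsilon_0>0$ such that

$$\mathbb E_K[\Psi_\tau^sV_\tau^a]\ge\epsilon_0\quad\text{for every bounded stopping time }\tau. \tag{C.3}$$

*(i) Choice of $\theta$.* Summing the bound of Lemma A.2 over $m$ gives

$$\mathbb E_\zeta\#\{m\ge0:\Psi_m\ge\theta\}\le C[V(\zeta)+\log(1/\theta)]. \tag{C.4}$$

This also bounds $\mathbb E_\zeta\sigma$. For any $a'\ge1$, Lemma A.1(1) gives $\max_{m\le\sigma}V_m^{a'}\le C(V_0^{a'}+\sum_{m=1}^\sigma\bar u_m^{a'})$. By Wald's identity,

$$\mathbb E_K\max_{m\le\sigma}V_m^{a'}\le C_{a'}[1+\log(1/\theta)]. \tag{C.5}$$

We may thus fix $\theta$ so small that $\theta^s\,\mathbb E_K\max_{m\le\sigma}V_m^a\le\epsilon_0/2$.

*(ii) A weighted lower bound.* Define $F(x):=\mathbb E_K[V_{\tau_x}^a;\,\tau_x<\sigma]$, which is bounded by (C.5). Use (C.3) with $\tau=\min\{\tau_x,\sigma,L\}$, for which $\Psi_\tau\le Jx$. Letting $L\to\infty$, dominated convergence gives $\epsilon_0\le(Jx)^sF(x)+\epsilon_0/2$. Hence

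$$x^sF(x)\ge c>0\qquad(x\ge1). \tag{C.6}$$

By (C.5) and Hölder's inequality, $F(x)\le C_\delta\pi(x)^{1-\delta}$ for every $\delta\in(0,1)$. This proves the second claim of the lemma.

*(iii) Removing the weight without loss.* Suppose, contrary to the first claim, that $x^s\pi(x)\to0$.

On $\{\tau_x<\sigma\}$ we have $J^{-(\tau_x-j)}\le\Psi_j/x$ for $j\le\tau_x$. So (A.6) gives

$$x^{2s}V_{\tau_x}^a\le V_0^a+C\sum_{j<\tau_x}\Psi_j^{2s}\bar u_{j+1}^a.$$

Let $G(x):=\mathbb E_K\#\{j<\sigma:\Psi_j>x\}$. Take expectations, using that $u_{j+1}$ is independent of the past, that $\Psi_j\le x$ for $j<\tau_x$, and that $\mathbb E_K\sigma<\infty$. We obtain

$$x^{2s}F(x)\le C+C\,\mathbb E_K\sum_{j<\min\{\tau_x,\sigma\}}\Psi_j^{2s}\le C+C\int_1^xh^{2s-1}G(h)\,dh. \tag{C.7}$$

Any date $j$ counted in $G(h)$ satisfies $j\ge\tau_h$. It also satisfies $\Psi_{j,\tau_h}>1/J$, because $\Psi_{\tau_h}\le Jh$. Apply the strong Markov property at $\tau_h$, and (C.4) with $1/J$ in place of $\theta$. Since $a\ge2$, for every $\delta>0$ we get

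$$G(h)\le C\,\mathbb E_K[V_{\tau_h};\,\tau_h<\sigma]\le C_\delta\pi(h)+\delta F(h).$$

Put $F_s(x):=x^sF(x)$. Substituting into (C.7) with $\delta$ small enough yields

$$F_s(x)\le Cx^{-s}+Cx^{-s}\int_1^xh^{s-1}[h^s\pi(h)]\,dh+\frac12\,x^{-s}\int_1^xsh^{s-1}F_s(h)\,dh.$$

The first two terms on the right are bounded and tend to zero. The function $F_s$ is bounded on each interval $[1,X]$, and the display gives $\sup_{[1,X]}F_s\le C+\frac12\sup_{[1,X]}F_s$. So $F_s$ is bounded. The display then gives $\limsup F_s\le\frac12\limsup F_s$, whence $F_s(x)\to0$. This contradicts (C.6). ∎

**Proof of Lemma A.7.** *(i) Visits to the threshold.* For a random walk whose increments have mean zero, finite variance and a density, $n^{-1/2}\#\{t\le n:|S_t|\le1\}$ converges weakly to a positive multiple of $|N(0,1)|$. This is the theorem of Darling and Kac (1957), whose hypothesis follows from the local limit theorem of Stone (1965).

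So there is a $\delta>0$ such that, for large $n$, more than $2\delta n^{1/2}$ dates $t\in[\ell,n]$ have $|S_t|\le1$, with probability at least $1-\epsilon/4$. By Lemma A.4, the expected number of these with $V_t>R$ is at most $Cn^{1/2}/R$.

Call $t\ge\ell$ a *visit* if $|S_t|\le1$ and $V_t\le R$. For $R$ fixed and large, there are more than $\delta n^{1/2}$ visits by date $n$, with probability at least $1-\epsilon/2$.

*(ii) Repeated trials.* Start a trial at the first visit. A trial starting at $T$ ends at the first $t>T+k$ with $\Psi_{t,T+k}<\theta$. It *succeeds* if $\Psi_{t,T+k}>x$ at some earlier $t$. The next trial starts at the first visit after the previous one ends.

By Lemma A.1(3), the state at the start of a trial may be translated into a fixed compact set. The density of the state $k$ periods later is then bounded below on $K$. Given the past, each trial therefore succeeds with probability at least $c\pi(x)$. By (C.4), its expected length is at most $C$.

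Let $I:=\lfloor\delta'n^{1/2}\rfloor$, with $\delta'>0$ small. By Markov's inequality, those of the first $I$ trials that start cover at most $\delta n^{1/2}$ dates, except with probability $\epsilon/4$. If there are more visits than this by date $n$, some visit lies outside these trials. All $I$ trials must then have ended before that visit.

The probability that $I$ trials start and all fail is at most $e^{-cI\pi(x)}$. With $M_n:=\max_{\ell\le j\le t\le n}\Psi_{t,j}$, we conclude that for large $n$,

$$\mathbb P\{M_n\le x\}\le3\epsilon/4+\exp\{-cn^{1/2}\pi(x)\}. \tag{C.8}$$

*(iii) From the products to the process.* Condition on the whole sequence $\{u_t\}$. This fixes the coefficients, and a pair $(t,j)$ attaining $M_n\ge1$. Write $\boldsymbol\eta:=(\eta_j,\dots,\eta_{j-\ell+1})$, and condition also on all the other $\eta_i$. Then

$$w_t=A_{t,j}Q\boldsymbol\eta+w',$$

where $w'$ and $Q$ are fixed, and $QQ^\top\ge cI$ by REG.3. Hence $\|A_{t,j}Q\|\ge c^{1/2}M_n$. Projecting onto a leading left singular vector of $A_{t,j}Q$ gives

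$$\|w_t\|\ge c^{1/2}M_n\,|e^\top\boldsymbol\eta+h|$$

for some fixed unit vector $e$ and scalar $h$.

Since $\boldsymbol\eta$ has a density, $\sup_{e,h}\mathbb P\{|e^\top\boldsymbol\eta+h|\le\delta''\}\to0$ as $\delta''\to0$. So for a sufficiently small $c>0$,

$$\mathbb P\Big\{\max_{t\le n}\|w_t\|\le cM_n\Big\}\le\epsilon/4.$$

Together with (C.8), this proves the lemma. ∎
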